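\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[square]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cape}{\textbf{CAPE}}
\newcommand{\Reg}{\mathbf{Regret}}

\title{A Symmetry Proof of the Regret Bound for the\\ Composite Online Newton Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(\log T)$ regret bound that Uziel and El-Yaniv
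stated for the composite online Newton step behind their commission avoidant portfolio ensembles.
The setting is theirs: exp-concave losses with bounded gradients, a bounded convex domain, and a
fixed convex regularizer. The proof centers a Gaussian density at each prediction and compares
consecutive densities by reflection. It needs no matrix inverse, determinant, eigenvalue or
relative entropy, and no Gaussian integral is evaluated.
\end{abstract}

\section{Introduction}

In the online portfolio selection problem of \citet{Cover1991}, an investor redistributes wealth
among stocks day after day. To limit the commissions that this generates, \citet{UzielE2016a}
proposed the ensemble strategy \cape, which learns a mixture of trading algorithms by Newton steps
while paying a convex penalty for moving away from its present holding. Their main theorem asserts
that this composite update has $O(\log T)$ regret for exp-concave losses with bounded gradients
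over a bounded convex set.

The usual way to prove such a bound has two stages. A mirror descent calculation first leaves an
error term for each round, measured in a changing dual norm. A separate piece of linear algebra,
the \emph{elliptical potential lemma}, then shows that these errors have a logarithmic sum.

The question addressed here is whether the error terms need to appear at all. We show that they do
not. Each round gives rise to two proportional functions on $\reals^n$. By symmetry, the first has
integral at most one and the second has integral at least one, so the first lies below the second
everywhere. Evaluated at the comparator, this inequality telescopes into the regret bound.

We keep the algorithm and its parameters, and we prove every lemma that we use. For
$\alpha$-exp-concave losses with gradient bound $G$, a domain of diameter $D$ in $\reals^n$, and a
nonnegative convex regularizer vanishing at the starting point, the resulting bound is
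\[
\max\{1/\alpha,\,4GD\}\,\bigl(1+n\log(1+T/64)\bigr).
\]

\section{Online Portfolio Selection}
\label{sec:ops}

A market of $m$ stocks is observed for $T$ days. The vector $\bX_t\in\reals^m$ lists the
\emph{relative prices} of day $t$, that is, the factors by which the stock prices change. A
\emph{portfolio} is a probability vector $\bb\in\reals^m$, and holding it through day $t$
multiplies wealth by $\ip{\bX_t}{\bb}$. Its loss is accordingly $-\log\ip{\bX_t}{\bb}$.

This is a case of online convex optimization. There, a learner picks $\bw_t$ from a convex set
$\cB\subset\reals^n$, after which an adversary reveals a convex loss $f_t$.

\subsection{Introducing a Regularizer}

Costly decisions can be discouraged by charging the learner a fixed convex penalty
$r:\cB\to[0,\infty)$, which need not be smooth. The quantity to be bounded, for an arbitrary
comparator $\bw_*\in\cB$, is then
\[
\Reg\eqdef\sum_{t=1}^T\bigl(f_t(\bw_t)+r(\bw_t)-f_t(\bw_*)-r(\bw_*)\bigr).
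\]

\section{Related Work and Contributions}
\label{sec:related}

\citet{HazanAK2007} introduced the online Newton step and proved logarithmic regret for $r=0$.
\citet{DuchiSST2010} showed how mirror descent can accommodate a regularizer, by leaving it
unlinearized and accounting for it at the next iterate. \citet{UzielE2016a,UzielE2016b} combine
the two methods. They state a one-round inequality and the theorem, and defer both proofs.
Logarithmic regret for a proximal online Newton step was also obtained by
\citet{YangTCWS2024}.\footnote{We know this last work by its result only, and have not compared
its proof with ours.}

The shortest earlier argument known to us is the classical one, which is the route outlined by
Uziel and El-Yaniv. It starts from a curvature inequality for the loss, the optimality condition
of the update, and the expansion of a quadratic. It then takes three further steps. The
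Fenchel--Young inequality isolates the error term $\nabla_t^\top A_t^{-1}\nabla_t$, in the
notation of Algorithm~\ref{alg}. The matrix determinant lemma, or the concavity of $\log\det$,
bounds this term by an increment of $\log\det A_t$. Finally, an eigenvalue estimate bounds
$\det A_T$. The same treatment of the error terms is found in recent analyses, such as that of a
variant of the method by \citet[Appendix~A.2]{BaiZZ2026}.

A second approach, and the closest to ours, views Newton-type updates as exponential weights with
a Gaussian prior. \citet[Appendix~C]{vanErvenK2016} analyze the subroutine of MetaGrad in this
way. They bound the mass of the reweighted Gaussian, show that relative entropy projections
preserve Gaussians, apply the Pythagorean inequality for relative entropy, and optimize the
covariance of a randomized comparator. \citet[Section~4]{HoevenEK2018} treat the online Newton
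step itself, and arrive again at the sum of error terms above. Both analyses concern $r=0$.

We take the Gaussian densities from these two papers. The two inequalities of
Lemma~\ref{lem:tangent} are those of \citet{HazanAK2007} and \citet{DuchiSST2010}, reproved here.
The fact that $\mathbb{E}\,e^{Y-Y^2/2}\le1$ for a symmetric random variable $Y$ is familiar from
self-normalized martingale inequalities \citep{delaPena1999}, and our closing change of scale is
in the spirit of the volume argument of \citet{BlumK1999}.

Our contribution is the pointwise comparison in Lemma~\ref{lem:reflect}, in which one symmetry
argument handles the loss, the regularizer and the constraint. Together with the change of scale,
it replaces the three further steps of the classical proof, and it requires neither projections
of distributions nor a randomized comparator. The only properties of Lebesgue measure involved
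are its behavior under translation, reflection and dilation. The regret rate itself is not new.

\section{The Composite Online Newton Step}

Algorithm~\ref{alg} is the update of \citet{UzielE2016a}, written for general losses and a general
regularizer. As in their statement, the minima defining the predictions are taken to be attained.
This holds, for example, when $\cB$ is compact and $r$ is lower semicontinuous.

\begin{algorithm}[ht]
\caption{Composite online Newton step}
\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} $\eta,\epsilon>0$, regularizer $r$, starting point $\bw_1\in\cB$
\State {\bfseries Initialize:} $A_0=\epsilon I_n$
\For{$t=1$ {\bfseries to} $T$}
\State {\bfseries Predict} $\bw_t$ and observe $\nabla_t\eqdef\nabla f_t(\bw_t)$
\State {\bfseries Update:} $A_t=A_{t-1}+\nabla_t\nabla_t^\top$ and
\[
\bw_{t+1}=\arg\min_{\bw\in\cB}\Bigl\{\ip{\nabla_t}{\bw-\bw_t}+r(\bw)
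+\frac{\eta}{2}(\bw-\bw_t)^\top A_t(\bw-\bw_t)\Bigr\}
\]
\EndFor
\end{algorithmic}
\end{algorithm}

The strategy \cape\ is the following instance. Given $d$ trading algorithms, let the columns of
$\bP_t^+\in\reals^{m\times(d+1)}$ be their portfolios for day $t$, followed by the portfolio that
the investor already holds. The domain $\cB$ is the probability simplex in $\reals^{d+1}$, and
$\bw_1$ is uniform. The loss is $g_t(\bw)\eqdef-\log\ip{\bX_t}{\bP_t^+\bw}$. The regularizer is
$\lambda R$, where $\lambda\ge0$ and $R(\bw)$ is the sum of the first $d$ coordinates of $\bw$.

\subsection{Regret Analysis}
\label{sec:analysis}

Fix $\alpha,G,D>0$. Throughout, $\cB\subset\reals^n$ is convex with diameter at most $D$, and
$r:\cB\to[0,\infty)$ is convex. Each $f_t$ is differentiable, satisfies $\|\nabla f_t\|_2\le G$ on
$\cB$, and is \emph{$\alpha$-exp-concave}, meaning that $e^{-\alpha f_t}$ is concave on $\cB$. The
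parameters are
\begin{equation}
\label{eq:param}
\eta=\frac12\min\Bigl\{\alpha,\frac1{4GD}\Bigr\},\qquad \epsilon=\frac1{\eta^2D^2}.
\end{equation}

All integrals are over $\reals^n$. Define
\[
Q_t(\bv)\eqdef\frac{\eta^2}{2}\bv^\top A_t\bv,\qquad
Z_t\eqdef\int e^{-Q_t},\qquad
p_t(\bw)\eqdef\frac{e^{-Q_{t-1}(\bw-\bw_t)}}{Z_{t-1}}.
\]
Since $Q_t(\bv)\ge Q_0(\bv)=\|\bv\|_2^2/(2D^2)$, each $Z_t$ is finite. Thus $p_t$ is a probability
density, symmetric about $\bw_t$.

Put $a_t(\bw)\eqdef\eta\ip{\nabla_t}{\bw_t-\bw}$. Multiplying the objective of the update by
$-\eta$ shows that $\bw_{t+1}$ maximizes $h_t-\eta r$ over $\cB$, where
\begin{equation}
\label{eq:old}
h_t(\bw)\eqdef a_t(\bw)-Q_t(\bw-\bw_t)=a_t(\bw)-\tfrac12a_t(\bw)^2-Q_{t-1}(\bw-\bw_t).
\end{equation}
Expanding this quadratic around $\bw_{t+1}$ gives
\begin{equation}
\label{eq:new}
h_t(\bw)=h_t(\bw_{t+1})+b_t(\bw)-Q_t(\bw-\bw_{t+1}),
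\end{equation}
with linear term $b_t(\bw)\eqdef\ip{\nabla h_t(\bw_{t+1})}{\bw-\bw_{t+1}}$.

The first lemma records the two standard consequences of convexity.

\begin{lemma}[\citealp{HazanAK2007,DuchiSST2010}]
\label{lem:tangent}
For every $\bw\in\cB$,
\[
\eta\bigl(f_t(\bw_t)-f_t(\bw)\bigr)\le a_t(\bw)-\tfrac12a_t(\bw)^2
\qquad\text{and}\qquad
\eta\bigl(r(\bw_{t+1})-r(\bw)\bigr)\le-b_t(\bw).
\]
\end{lemma}

\begin{proof}
Let $s=a_t(\bw)$, so that $|s|\le\eta GD\le\frac18$. The function
$e^{-2\eta f_t}=(e^{-\alpha f_t})^{2\eta/\alpha}$ is concave because $2\eta\le\alpha$. It lies
below its tangent at $\bw_t$, whence
\[
\eta\bigl(f_t(\bw_t)-f_t(\bw)\bigr)\le\tfrac12\log(1+2s)
=s-\tfrac12s^2-\int_0^s x\,\frac{1-2x}{1+2x}\,dx\le s-\tfrac12s^2 .
\]
For the second inequality, compare the maximizer $\bw_{t+1}$ with
$\bw_{t+1}+\theta(\bw-\bw_{t+1})$, where $0<\theta\le1$. By \eqref{eq:new} and the convexity of
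$r$,
\[
\theta\,b_t(\bw)-\theta^2Q_t(\bw-\bw_{t+1})\le\theta\eta\bigl(r(\bw)-r(\bw_{t+1})\bigr).
\]
Divide by $\theta$ and let $\theta\to0$.
\end{proof}

The second lemma is the symmetry argument. It uses $1\le\cosh s\le e^{s^2/2}$, which follows from
the power series and $(2k)!\ge2^kk!$.

\begin{lemma}
\label{lem:reflect}
Everywhere on $\reals^n$, we have $\;p_t\,e^{a_t-a_t^2/2}\le p_{t+1}\,e^{b_t}$.
\end{lemma}

\begin{proof}
By \eqref{eq:old} and \eqref{eq:new}, both sides are positive constant multiples of $e^{h_t}$, so
it suffices to compare their integrals. Reflection through the point $\bw_t$ preserves $p_t$ and
negates $a_t$. Reflection through $\bw_{t+1}$ preserves $p_{t+1}$ and negates $b_t$. Averaging
each integrand with its reflection gives
\[
\int p_t\,e^{a_t-a_t^2/2}=\int p_t\,e^{-a_t^2/2}\cosh a_t\;\le\;1\;\le\;
\int p_{t+1}\cosh b_t=\int p_{t+1}\,e^{b_t}.\qedhere
\]
\end{proof}

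\begin{thm}
\label{thm:main}
Let $\cB\subset\reals^n$ be convex with diameter at most $D$, and let $r\ge0$ be convex on $\cB$.
Let each $f_t$ be differentiable and $\alpha$-exp-concave on $\cB$, with $\|\nabla f_t\|_2\le G$.
Then Algorithm~\ref{alg} with the parameters \eqref{eq:param} satisfies, for every $T\ge1$ and
every $\bw_*\in\cB$,
\[
\Reg\le r(\bw_1)+\max\Bigl\{\frac1\alpha,\,4GD\Bigr\}
\Bigl(1+n\log\Bigl(1+\frac{T}{64}\Bigr)\Bigr).
\]
\end{thm}

\begin{proof}
Adding the inequalities of Lemma~\ref{lem:tangent} at $\bw_*$ and applying
Lemma~\ref{lem:reflect}, we get
\[
\eta\bigl(f_t(\bw_t)+r(\bw_{t+1})-f_t(\bw_*)-r(\bw_*)\bigr)
\le\log\frac{p_{t+1}(\bw_*)}{p_t(\bw_*)} .
\]
Sum over $t$. Since $r(\bw_{T+1})\ge0$, $p_{T+1}(\bw_*)\le1/Z_T$ and $p_1(\bw_*)\ge e^{-1/2}/Z_0$,
\begin{equation}
\label{eq:sum}
\eta\bigl(\Reg-r(\bw_1)\bigr)\le\frac12+\log\frac{Z_0}{Z_T}.
\end{equation}
Each round adds $\frac{\eta^2}{2}\ip{\nabla_t}{\bv}^2\le(\eta GD)^2Q_0(\bv)\le Q_0(\bv)/64$ to the
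quadratic form. Hence $Q_T(\bv)\le Q_0(\sqrt\kappa\,\bv)$ with $\kappa=1+T/64$, and a change of
scale gives $Z_T\ge\kappa^{-n/2}Z_0$. Substitute this in \eqref{eq:sum} and use
$1/(2\eta)=\max\{1/\alpha,4GD\}$.
\end{proof}

Theorem~1 of \citet{UzielE2016a} is the $O(\log T)$ conclusion in the case $r(\bw_1)=0$. For
$T\ge2$, our bound is then no larger than $(1+n\log T)/(2\eta)$, the value obtained by combining
their Lemmas~2 and~3. Indeed, the symmetry argument loses nothing against the classical
log-determinant bound: if one does evaluate the integrals, $\log(Z_0/Z_T)$ in \eqref{eq:sum}
becomes $\frac12\log\det(A_T/\epsilon)$.

We retained the term $r(\bw_1)$ because it is positive for \cape\ when $\lambda>0$. In that
application, the gradient bound comes from a bound on market variability.

\begin{cor}
\label{cor:cape}
Suppose that on each day the relative prices are positive and the largest is at most $\rho$ times
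the smallest. Run \cape\ with $\eta=1/\bigl(8\rho\sqrt{2(d+1)}\bigr)$ and $\epsilon=64\rho^2(d+1)$.
Then, for every $\lambda\ge0$ and every $\bw_*$ in the simplex,
\[
\sum_{t=1}^T\bigl(g_t(\bw_t)+\lambda R(\bw_t)-g_t(\bw_*)-\lambda R(\bw_*)\bigr)
\le\lambda+4\rho\sqrt{2(d+1)}\Bigl(1+(d+1)\log\Bigl(1+\frac T{64}\Bigr)\Bigr).
\]
\end{cor}

\begin{proof}
Let $\by_t=(\bP_t^+)^\top\bX_t$. Then $e^{-g_t(\bw)}=\ip{\by_t}{\bw}$ is linear, so we may take
$\alpha=1$. The coordinates of $\by_t$ are averages of the relative prices of day $t$. Therefore
every coordinate of $\nabla g_t(\bw)=-\by_t/\ip{\by_t}{\bw}$ has absolute value at most $\rho$ on
the simplex. Apply Theorem~\ref{thm:main} with $n=d+1$, $G=\rho\sqrt{d+1}$, $D=\sqrt2$ and
$r=\lambda R\le\lambda$.
\end{proof}

As in the original corollary, the comparator is evaluated on the matrices $\bP_t^+$ produced by
the actual run, whose last column is the learner's own holding.

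\section{Concluding Remarks}

We proved the regret bound of the composite online Newton step by following one number, the value
at the comparator of a density centered at the current prediction. Convexity and reflection bound
the regret through the growth of its logarithm, and a change of scale bounds its final size.

The argument uses the quadratic form of the update to make the two sides of
Lemma~\ref{lem:reflect} proportional. It would be interesting to know whether a comparison of this
kind also shortens the analysis of barrier-based portfolio algorithms, whose natural densities are
not symmetric.

\end{document}
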